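# Small Context Free Grammars for Regular Languages Can Be Neither Computed Nor Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The syntactic concept lattice of a regular language is finite and computable, and the nonterminals of a smallest context-free grammar for the language can be chosen from it. We show that a small grammar nevertheless cannot be found. For no computable function $f$ can one effectively turn a deterministic finite automaton into an equivalent grammar whose size is at most $f$ of the optimum. For some constant $k$, it is $\Sigma^0_2$-complete whether $k$ nonterminals suffice. No learner converges, on all regular languages, to grammars whose number of nonterminals is bounded by any function of the optimum. In contrast, the least number of nonterminals is computable if each of them has to generate a concept.

## 1 Introduction

Distributional learning tries to recover the categories of a grammar from the contexts in which words occur. For a language $L\subseteq\Sigma^*$ and a set $C\subseteq\Sigma^*\times\Sigma^*$ of contexts, put
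$$C^\triangleleft=\{v\mid uvw\in L\text{ for all }(u,w)\in C\}.$$
The sets $C^\triangleleft$ are the *concepts* of $L$. They form a complete lattice $\mathcal B(L)$, and each word set $A$ lies in a least concept $A^{\triangleright\triangleleft}$.

The algorithm of Clark [5], as corrected by Leiß [13], learns a grammar for $L$ from an enumeration of $L$ and membership queries, provided $L$ has a grammar with the finite context property. Its nonterminals are all the concepts definable from a finite stock of contexts. Leiß points out that this gives smaller grammars than Yoshinaka's method [17], and that the result can often be simplified further. How small can the output of such a procedure be made?

The lattice seems to be the right tool for this question, since the nonterminals of a minimal grammar can be taken to be concepts [6]. The most favourable case is that of a regular language given by a deterministic finite automaton (DFA). Then $\mathcal B(L)$ is finite, its operations are computable, and all that remains is to select a few concepts and rules. The corresponding selection in the universal automaton yields minimal nondeterministic automata [14].

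We show that for grammars the selection is impossible, even approximately. Let $\mathrm{Var}(L)$ be the least number of nonterminals of a context-free grammar for $L$. Let $\mathrm{Size}(L)$ be the least total number of symbols in the rules of such a grammar. For regular $L\subseteq\{0,1\}^*$ given by a DFA, we prove:

(i) There is a constant $k$ such that for every $k'\ge k$, it is $\Sigma^0_2$-hard to distinguish $\mathrm{Var}(L)\le k$ from $\mathrm{Var}(L)>k'$. Hence there is no function $f$ such that grammars with at most $f(\mathrm{Var}(L))$ nonterminals can be identified in the limit.

(ii) There is no computable $f$ such that one can compute a number between $\mathrm{Var}(L)$ and $f(\mathrm{Size}(L))$.

(iii) Among the grammars whose nonterminals *generate* concepts, as Clark [5] demanded, one with the fewest nonterminals can be computed.

Gruska [8, 9] showed that such measures are not computable when $L$ is given by a grammar. In that setting one cannot even decide whether $L=\Sigma^*$, whereas a DFA leaves no doubt about the language. Meyer and Fischer [15] showed that grammars can be non-recursively smaller than automata, which does not say whether the small grammars can be found. Worst-case bounds for converting automata to grammars are given in [7]. For a single word, minimization is NP-hard but approximable [4]. We know of no earlier undecidability result for DFA input, even for exact minimization.

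A reduction has to write down an automaton without knowing how a given machine behaves, and this behaviour may only affect how economically the language can be generated. We achieve this in two steps. In Section 3, every error in an alleged computation is made to show up as an inequality between the lengths of certain blocks. In Section 4, words are coloured with many colours, and we define a regular language that contains all uniformly coloured words. A grammar that is too small to remember a colour can generate these only if it exploits such an inequality or spells out the computation in a rule. Section 5 derives (i) and (ii).

## 2 Grammars in the concept lattice of a regular language

Let $L$ be regular. Its concepts are the intersections of the finitely many regular sets $\{(u,w)\}^\triangleleft$, so they can be computed from a DFA.

For $V\subseteq\mathcal B(L)$ with $L\in V$, the grammar $G(L,V)$ has nonterminals $V$ and start symbol $L$. Its rules are all $X\to w$ with $w\in X\cap(\Sigma\cup\{\epsilon\})$ and all $X\to YY'$ with $YY'\subseteq X$. It generates a subset of $L$, and we call $V$ *adequate* if it generates $L$. Grammars with rules of these shapes are called *CNF-grammars*.

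**Proposition 1.** (cf. [6, 13]) *The least cardinality of an adequate set of concepts is the least number of nonterminals of a CNF-grammar for $L$.*

*Proof.* $G(L,V)$ is a CNF-grammar. Conversely, in a CNF-grammar for $L$, replace each nonterminal by the least concept containing its language. Since $A^{\triangleright\triangleleft}B^{\triangleright\triangleleft}\subseteq(AB)^{\triangleright\triangleleft}$ ([13], Proposition 2), this maps rules to rules of $G(L,V)$, where $V$ is the set of concepts obtained. ∎

Every grammar for $L$ without useless nonterminals has the finite context property of [13, 17], which only concerns the closures of the languages of its nonterminals. Clark's original property is stronger (cf. [12]). For regular $L$ it says that every nonterminal generates a concept. We call such grammars *closed*.

We use Hashiguchi's limitedness theorem [11]: given a nondeterministic finite automaton whose transitions have cost 0 or 1, it is decidable whether there is a $b$ such that every accepted word has an accepting run of cost at most $b$. A related decidability result for pure grammars is in [3].

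**Theorem 1.** *From a DFA for $L$ one can compute a closed grammar for $L$ with the fewest nonterminals.*

*Proof.* In a closed grammar we may identify nonterminals that generate the same concept. So fix $V\subseteq\mathcal B(L)$ with $L\in V$. For $X\in V$, let $R_X$ be the set of all $\alpha\in(V\cup\Sigma)^*$ whose product is a subset of $X$. It is effectively regular. For $\epsilon\ne w\in X$, let $c_X(w)$ be the least length of an $\alpha\in R_X\setminus V$ such that $w$ splits into non-empty pieces belonging to the successive symbols of $\alpha$. We claim that there is a grammar with nonterminals $V$ in which each $X$ generates $X$ if and only if all $c_X$ are bounded.

If $b$ is a bound, take the rules $X\to\alpha$ with $\alpha\in R_X$ and $|\alpha|\le b$. Then $X$ generates only words of $X$, and by induction on their length it generates all of them.

Conversely, suppose such a grammar derives $w$ from $X$, where $|w|\ge2$. Take the lowest node with yield $w$, and delete the symbols with empty yield from the right hand side of its rule. The remaining $\alpha$ has length at least 2 and is derivable from $X$, so $\alpha\in R_X\setminus V$. Hence $c_X$ is bounded by the maximal rule length.

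The function $c_X$ is computed by an automaton that guesses $\alpha$ and the pieces, and pays 1 for each piece. So boundedness is decidable, and a bound can then be found by testing inclusions of regular sets. We try all $V$. The set $V=\mathcal B(L)$ succeeds, since the quotient of a concept by a letter is a concept. ∎

In particular, $\mathrm{Var}(L)=1$ is decidable. From now on we admit arbitrary grammars.

## 3 Checking computations by comparing lengths

Let $W_e$ be the $e$-th recursively enumerable set. Given an alphabet $\Delta$, a set $P\subseteq\Delta^+$ and a relation $U\subseteq\Delta\times\Delta$, we call $(x,y)\in P\times\Delta^+$ a *solution* if for all $i\le\min(|x|,|y|)$,

- the $i$-th letters of $x$ and $y$ are equal, and
- the $i$-th letters from the end of $x$ and $y$ are related by $U$.

**Lemma 1.** *There are $\Delta$, $U$, a regular set $P$, and words $\tau_e\in\Delta^{e+2}$ computable from $e$, such that for every $e$ the set*
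$$X_e:=\{x\in\tau_e\Delta^*\mid (x,y)\text{ is a solution for some }y\}$$
*has the same cardinality as $W_e$.*

This is a standard coding of computations, given in Appendix 1. We fix these data. Next we express the two alignments of $x$ and $y$ through order comparisons, a device familiar from logics on data words (cf. [2]).

Let $a,b,c,\#$ be new symbols. A *panel* for $(x,y)\in P\times\Delta^+$, where $x=x_1\cdots x_n$ and $y=y_1\cdots y_{n'}$, is a word
$$\xi_1\cdots\xi_n\ \#\ \eta_{n'}\cdots\eta_1$$
whose *cells* $\xi_i$ and $\eta_j$ have the form
$$\xi_i=x_i\,c\,A^1c\,A^2c\,A^3c\,A^4c,\qquad \eta_j=c\,B^4c\,B^3c\,B^2c\,B^1c\,y_j .$$
Here the *blocks* $A^r,B^r\in(ab)^+$ are chosen independently in each cell, and $r$ is the *track* of the block. Notice that blocks and cells have even length.

On tracks 1 and 2, the *rank* of a block is the index $i$ or $j$ of its cell. On tracks 3 and 4, it is $n+1-i$ or $n'+1-j$. We write $A^r_i$ and $B^r_i$ for the left and the right block of track $r$ and rank $i$. The *class* of a block consists of its track and the parity of its rank. A *link* is a pair of a left and a right block of the same panel and the same class.

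**Definition 1.** A *test* consists of one or two links, in each of which one block is declared *small*. The tests of a panel are the following.

(T1) The link $(A^r_1,B^r_1)$. Its small block is $A^r_1$ for odd $r$, and $B^r_1$ for even $r$.

(T2) Two links $(A^r_i,B^r_j)$ and $(A^r_{i+1},B^r_{j+1})$.

(T3) Two links $(A^r_i,B^r_j)$ and $(A^{r+1}_i,B^{r+1}_j)$, where either $r=1$ and the letters of $x$ and $y$ in the two cells differ, or $r=3$ and these letters are not related by $U$.

In the *double* tests (T2) and (T3), the small blocks are the left block of one link and the right block of the other. Both choices give a test. A test *succeeds* if in each of its links, the small block is at most as long as the other one.

The two links of a double test are nested and have different classes. A finite automaton can check whether blocks marked in a panel form a link or a test.

**Lemma 2.** *If no test succeeds in a panel for $(x,y)$, then $(x,y)$ is a solution.*

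*Proof.* For all $i\le\min(n,n')$ we have $|A^r_i|>|B^r_i|$ if $r$ is odd, and $|A^r_i|<|B^r_i|$ if $r$ is even. This holds for $i=1$ since (T1) fails, and it passes from $i$ to $i+1$ since (T2) fails. So if the letters at some rank $i=j$ gave rise to tests (T3), one of these would succeed. ∎

**Lemma 3.** *If $(x,y)$ is a solution, one can assign integer heights to the blocks of its panels, depending only on side, track and rank, such that*

(H1) *linked blocks have different heights,*

(H2) *the small block of a test (T1) is higher than every block linked with it,*

(H3) *in a double test, the lower blocks of the two links lie on the same side of $\#$.*

*Proof.* For odd $r$, give $A^r_i$ height $-2i$ and $B^r_j$ height $-2j-1$. Then $A^r_i$ is higher than $B^r_j$ if and only if $i\le j$. For even $r$, give $A^r_i$ height $-2i-1$ and $B^r_j$ height $-2j$. Then $A^r_i$ is higher if and only if $i<j$. This shows (H1), (H2), and (H3) for (T2). For a solution, tests (T3) exist only with $i\neq j$, and then $i\le j$ is equivalent to $i<j$. ∎

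## 4 The regular languages $L(e,\rho)$

### 4.1 Coloured outlines

The elements of $\Lambda:=\Delta\cup\{a,b,c,\#,\ddagger,\dashv\}$ are called *symbols*. An *outline* is a concatenation of words $p\ddagger p'\dashv$, where $p$ and $p'$ are panels. The symbol $a$ and the symbols in $\Delta$ are *hard*. No two hard symbols are adjacent in an outline.

Let $\Theta$ be an alphabet, $\Omega:=\Theta\times\{0,1\}$ and $\Sigma:=\Lambda\cup\Omega$. A *colour* is a word $z\in\Omega^*$, and $\tilde z$ is its mirror image. We *colour* an outline by writing a colour in front of each symbol. A coloured word $p\ddagger p'\dashv$ is a *segment*.

In a segment, each symbol except $\dashv$ stands between two colours. It is *broken* if these are not mirror images of each other. The symbol $\dashv$ is never broken. A link is *crossed* if one of its blocks contains a broken $a$ and the other contains a broken $b$.

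**Definition 2.** We define five sets of segments.

- $M$: no symbol is broken.
- $N$: some symbol is broken.
- $H$: no hard symbol is broken.
- $C$: at least one of the following holds.
  - (C1) Some test has no broken $b$ in any of its small blocks.
  - (C2) In each of the two panels and for all $i<|x|$, the colour after $x_i$ is the mirror image of the colour before $x_{i+1}$.
- $E$: there is one crossed link, or there are two crossed links forming a double test, whose blocks contain all broken hard symbols of the segment.

These sets depend on $\Theta$ only. Now let $e\in\mathbb N$, and let $\rho\in\Theta^m$ be a palindrome, $m\ge1$. Let $Z$ be the set of the $2^m$ colours whose first components spell $\rho$. It is closed under mirror images. An outline is *admissible* if in each panel, $x$ begins with $\tau_e$. A coloured outline is *admissible* if in addition all its colours belong to $Z$.

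With $\tau_e=s_1\cdots s_{e+2}$ and $Q:=(\Omega\cup\{a,b,c\})^*$, put
$$\begin{aligned}J:={}&(\{\epsilon\}\cup\Sigma^*\Lambda)\,(\Omega^*\setminus Z)\,\Lambda\Sigma^*\\ &\cup\bigcup_{i\le e+2}(\{\epsilon\}\cup\Sigma^*\{\ddagger,\dashv\})\,Qs_1Q\cdots s_{i-1}Q\,\big((\Delta\cup\{\#\})\setminus\{s_i\}\big)\,\Sigma^*.\end{aligned}$$
A coloured outline belongs to $J$ if and only if it is not admissible. Our language is
$$L(e,\rho):=J\ \cup\ H^*(M\cup E)H^*\ \cup\ N^*CN^*.\tag{1}$$

**Proposition 2.** *$L(e,\rho)$ is regular, and a DFA for it can be computed from $e$ and $\rho$.*

*Proof.* $J$ is regular, and the remaining words have their colours in the finite set $Z$. On such words, an automaton that stores two colours can tell which symbols are broken and whether (C2) holds. All other conditions are regular properties of the outline with its broken symbols marked. ∎

The idea behind (1) is that a small grammar can compare a colour with only one other colour. So it can check the $a$'s of a block or its $b$'s, but not both, just as it can check only every second step of a computation history [10]. To generate the words in $M^+$, it has to overgenerate within $L(e,\rho)$. The sets $C$ and $E$ leave room for two ways of doing so, which we describe next.

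### 4.2 A small grammar when $W_e$ is finite

Let $K$ be the set of segments that have a test with the following two properties.

(K1) In each link of the test, if the small block is $(ab)^l$, the other block ends in $(ab)^l$. Call these two occurrences of $(ab)^l$ *stretches*. If $z_0,\dots,z_{2l}$ are the colours that surround the symbols of one stretch, those of the other are $\tilde z_{2l},\dots,\tilde z_0$.

(K2) No hard symbol outside the stretches is broken.

**Lemma 4.** *The sets $N,H,C,E$ and $K$ are context-free.*

*Proof.* A pushdown automaton guesses the test or links and the symbols claimed to be broken. It checks these guesses and the form of the outline in its finite control. It remains to check for certain pairs of colours that they are, or are not, mirror images. The stack can do this if no occurrence of a colour belongs to two pairs and no two pairs cross.

For $N$, $H$, $E$ and (C1), the pairs surround pairwise non-adjacent symbols. For (C2), they delimit disjoint intervals. For $K$, a left stretch is pushed as a whole and compared with the right one, and the links of a double test are nested. A stretch is preceded by $b$ or $c$ and followed by $c$, so none of its colours is needed for (K2). ∎

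**Lemma 5.** *$K\subseteq E\cup(H\cap C)$. Every segment in $M$ in which some test succeeds belongs to $K$.*

*Proof.* By (K1), the $t$-th symbol of one stretch is broken if and only if the $(2l+1-t)$-th symbol of the other is. One of these symbols is $a$ and the other is $b$. So a link with a broken symbol in its stretches is crossed. If the test has such a link, the segment is in $E$ by (K2). Otherwise it is in $H$ and satisfies (C1).

In a segment of $M$, some colour and its mirror image alternate. If a test succeeds, its stretches exist. The number of symbols between the two stretches of a link is odd, because blocks and cells have even length, the two blocks have the same track, and $\#$ occurs once. This gives (K1), and (K2) is trivial. ∎

**Lemma 6.** *There is a constant $k$, depending only on $\Theta$, such that*

(i) *if $W_e$ is finite, then $\mathrm{Var}(L(e,\rho))\le k$,*

(ii) *if $W_e=\emptyset$, then $\mathrm{Size}(L(e,\rho))\le k\cdot\big((e+1)^2+\mathrm{Size}(\Theta^*\setminus\{\rho\})\big)$.*

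*Proof.* Let $K_e$ be the set of segments in $H$ that satisfy (C2) and where, in both panels, $x\in X_e$ and the colour before $x_1$ is in $Z$. We claim that
$$L(e,\rho)=J\ \cup\ H^*(K\cup K_e\cup E)H^*\ \cup\ N^*CN^*.\tag{2}$$
An admissible segment in $M$ belongs to $K$ if some test succeeds, by lemma 5. Otherwise it belongs to $K_e$, by lemma 2. This gives $\subseteq$.

For $\supseteq$, it suffices by lemma 5 to consider a word in $H^*(H\cap C)H^*$. If all segments other than the distinguished one are in $N$, the word is in $N^*CN^*$. Otherwise one of them is in $M$, and the word is in $H^*MH^*$.

(i) A panel in a segment of $K_e$, together with the following $\ddagger$ or $\dashv$, is an element of
$$z\,x_1\,\tilde z\ Y\ z\,x_2\,\tilde z\ Y\cdots Y\ z\,x_n\,\tilde z\ Y'\qquad(z\in Z,\ x\in X_e).$$
Here $Y$ consists of the coloured words that lead from the first to the last $c$ of a left cell without breaking a hard symbol. Likewise, $Y'$ leads from the first $c$ of the last left cell to $\ddagger$, respectively to $\dashv$. These sets depend only on $\Theta$, and they are context-free for the same reason as $H$.

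If $W_e$ is finite, so is $X_e$. Moreover, $\Omega^*\setminus Z$ is the union of a finite set and $\Omega^{m+1}\Omega^*$. Hence the right hand side of (2) is a finite union of products of letters and of languages from a fixed finite list of context-free languages. Take fixed grammars for these, and a new start symbol with one rule for each product.

(ii) Now $K_e=\emptyset$, so only $J$ depends on $e$ and $\rho$. A grammar for $\Omega^*\setminus Z$ arises from one for $\Theta^*\setminus\{\rho\}$ by adding the rules $\theta\to(\theta,0)\mid(\theta,1)$ for $\theta\in\Theta$. The second part of $J$ needs $O(e+1)$ rules of length $O(e+1)$. ∎

### 4.3 Pumps and grafts

For the rest of Section 4, let $G$ be a grammar for $L=L(e,\rho)$ with $\mathrm{Var}(L)$ nonterminals. Let $d\ge2$ bound the length of its right hand sides.

Consider two nodes of a derivation tree that carry the same nonterminal $X$, one properly above the other. They determine a *pump* $X\Rightarrow^*uXv$, whose *sides* are $u$ and $v$. The following is a variant of the lemma of Bader and Moura [1].

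**Lemma 7.** *Let the inner nodes of a derivation tree be divided into at most $q$ kinds, where nodes of the same kind carry the same nonterminal. Let $D,D'$ be sets of positions of the yield with $|D|\ge d^{(q+1)(|D'|+1)}$. Then there is a pump between two nodes of the same kind whose sides contain a position of $D$ and no position of $D'$.*

*Proof.* Descend from the root, always to a child with the most positions of $D$ below it. In one step their number drops by a factor of at most $d$. So there are $(q+1)(|D'|+1)$ nodes on this path at which it drops. Divide these into $|D'|+1$ consecutive groups of $q+1$ nodes. Each group has two nodes of the same kind, and the pump between them meets $D$. These pumps have pairwise disjoint sides, so one of them misses $D'$. ∎

For a pump obtained in this way, we choose a side that meets $D$ as its *main side*. The *type* of the pump records the kind of its nodes, which side is the main one, and whether the other side is empty. There are at most $4q$ types.

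Let $\mathcal A$ be a DFA over $\Lambda$ with $O(e+1)$ states that accepts the admissible outlines. A *cut* of an admissible coloured word is a place between two letters or at an end. Its *state* consists of the number of letters before it modulo $2m+2$, and the state of $\mathcal A$ after the symbols before it. A node of a derivation tree has two cuts, the ends of its yield. Its *kind* consists of its nonterminal and the states of these cuts. Thus, in a pump between nodes of the same kind, each side has length divisible by $2m+2$ and leads $\mathcal A$ around a loop.

Let $z\in Z$. A letter of an admissible word is *$z$-pure* if it agrees with the letter in the same position when the outline is coloured $z,\tilde z,z,\tilde z,\dots$. Symbols are always $z$-pure. For other letters, purity depends only on the letter and its position modulo $2m+2$. A cut is *$z$-pure* if the $2m+2$ letters on either side of it are, as far as they exist.

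Let $\pi:X\Rightarrow^*uXv$ and $\pi':X\Rightarrow^*u'Xv'$ be pumps of the same type, taken from derivation trees of admissible words. Suppose that the cuts of the two nodes of $\pi$ are $z$-pure and those of $\pi'$ are $z'$-pure, where $z'\ne z$. Then we call $\pi'$ a *mate* of $\pi$.

Let $\nu$ be a node of the same kind with $z$-pure cuts, in a derivation tree $t$ of an admissible word. To *graft* $\pi$ at $\nu$ means to insert the four pumps $\pi,\pi',\pi',\pi$ above $\nu$. This inserts the words
$$uu'u'u\qquad\text{and}\qquad vv'v'v$$
at the cuts of $\nu$.

**Lemma 8.** *Perform any number of grafts at nodes of $t$, all with the same $z$.*

(i) *The new yield is an admissible word of $L$. The old nodes keep their kinds, and their $z$-pure cuts remain $z$-pure.*

(ii) *An old symbol is broken if and only if it was broken before. If the colour before it was $z$-pure, it still is.*

(iii) *Which symbols of an inserted word are broken depends only on the pump and its mate. They include all copies of symbols that were broken in the words from which the pumps were taken.*

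(iv) *Every non-empty inserted word without $\dashv$ contains a broken symbol.*

*Proof.* (i) The new tree is a derivation tree of $G$. Every letter, old or copied, keeps its position modulo $2m+2$. So symbols still alternate with words of $\Omega^m$ whose first components spell $\rho$. We have only inserted loops into the run of $\mathcal A$, so the outline is admissible and the states of old cuts are unchanged. A non-empty inserted word begins and ends with $2m+2$ letters that are $z$-pure. Hence $z$-pure cuts remain so, and the ends of the inserted words are $z$-pure cuts.

(ii), (iii) Whether a symbol is broken depends on its *window*, which consists of the symbol and the $m$ letters on either side. A window with a pure cut in its interior is pure, and its symbol is not broken.

The window of an old symbol is either unchanged, or it contains a $z$-pure cut both before and after the grafts. This gives (ii). The window of an inserted symbol either lies inside the inserted word or contains one of its ends. This gives the first claim of (iii). Finally, the window of a broken symbol in a side of $\pi$ or $\pi'$ cannot extend beyond that side, since its ends are pure cuts. So the window is copied as a whole.

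(iv) The word contains a whole $z$-pure colour and a whole $z'$-pure colour. If no symbol between them were broken, the second colour would also be $z$-pure, which gives $z=z'$. ∎

### 4.4 No small grammar when $W_e$ is infinite

We will use one consequence of (1) several times.

**Proposition 3.** *Let $w\in L$ be admissible, with a broken hard symbol and with at least two segments in $M$. Then all broken hard symbols of $w$ lie in one crossed link, or in two crossed links that form a double test. In particular, they lie in a single panel, and this panel has broken symbols on both sides of its $\#$.*

*Proof.* The word is not in $J$, $H^*MH^*$ or $N^*CN^*$. So it is in $H^*EH^*$. ∎

Call a coloured outline *spoilt* if every test in every panel has a broken $b$ in one of its small blocks. There is a fixed DFA $\mathcal S$ that recognizes this property when reading the outline with its broken symbols marked. The property persists when further symbols are marked.

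**Lemma 9.** *There is an absolute constant $\kappa$ such that if $W_e$ is infinite and $|\rho|=m$, then*
$$\mathrm{Var}(L(e,\rho))\ \ge\ \frac{2^m}{\kappa\,(e+1)^2\,m^2}.$$

*Proof.* Put $q:=\mathrm{Var}(L)\cdot\big((2m+2)\,|\mathcal A|\,|\mathcal S|\big)^2$, where $|\cdot|$ counts states. It suffices to show $2^m\le8q$. Assume $2^m>8q$. We construct a word that is generated by $G$ but is not in $L$.

Since $X_e$ is infinite, there is a solution $(x,y)$ with $x\in X_e$ and $|x|\ge d^{17(q+1)}$. Consider the outline $(p\ddagger p\dashv)^4$, where $p$ is a panel for $(x,y)$, with the heights of lemma 3. When it is coloured from $Z$, we count the colour before a symbol of a block as part of that block.

We choose the lengths of the blocks in order of increasing height. A block of height $h$ gets at least $d^{(q+1)(s+1)}$ symbols, where $s$ is the number of letters of the coloured outline outside the blocks of height $\ge h$. For $z\in Z$, let $w_z$ be this outline coloured $z,\tilde z,z,\tilde z,\dots$. Then $w_z\in M^4\subseteq L$, and all cuts of $w_z$ are $z$-pure. Fix a derivation tree $t_z$ of $w_z$.

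*Step 1: spoiling the tests.* For each $z$ and each block $\beta$ of the outline, lemma 7 gives a pump $\pi_{z,\beta}$ in $t_z$ that meets $\beta$ and lies within the blocks at least as high as $\beta$. Each of its non-empty sides lies in a single block.

Discard $z$ if the type of some $\pi_{z,\beta}$ is not the type of any $\pi_{z',\beta'}$ with $z'\ne z$. At most $4q$ colours are discarded. For each remaining $z$, fix a mate for every $\pi_{z,\beta}$ among the pumps $\pi_{z',\beta'}$. Grafting $\pi_{z,\beta}$ at its own upper node merely lengthens the blocks that contain its sides. Call $\beta$ *special* for $z$ if the inserted words contain a broken hard symbol. This is well defined by lemma 8 (iii).

**Claim 1.** If $\beta$ is special, the two sides of $\pi_{z,\beta}$ lie in the two blocks of a link $\lambda(\beta)$, and $\beta$ is the lower block of this link.

*Proof of Claim 1.* Graft only $\pi_{z,\beta}$ into $t_z$. All broken symbols lie in the two inserted words, so at least two segments remain in $M$. By proposition 3 there is a crossed link. Both of its blocks contain broken symbols, so they are the blocks that contain the two sides. One of them is $\beta$. The other is at least as high as $\beta$, and hence higher by (H1).

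**Claim 2.** Every test has a small block that is not special.

*Proof of Claim 2.* For (T1), this follows from Claim 1 and (H2). Suppose that both small blocks $\beta,\beta'$ of a double test are special. The links $\lambda(\beta)$ and $\lambda(\beta')$ lie in the same panel and have different classes. Graft both $\pi_{z,\beta}$ and $\pi_{z,\beta'}$ into $t_z$. Only the four blocks of these two links contain broken symbols. As the classes differ, no other link is crossed. Each of the two links contains a broken hard symbol, so by proposition 3 they form a double test. But their lower blocks $\beta$ and $\beta'$ lie on opposite sides of $\#$. This contradicts (H3).

Now graft into $t_z$ the pumps $\pi_{z,\beta}$ of all blocks that are not special. Let $t^*_z$ be the resulting tree and $w^*_z$ its yield. No hard symbol of $w^*_z$ is broken. By lemma 8 (iv), every block that is not special contains a broken symbol, which must be a $b$. So $w^*_z$ is spoilt, by Claim 2. By lemma 8 (ii), each symbol from $\Delta$ in $w_z^*$ is preceded by a $z$-pure colour.

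*Step 2: destroying (C2).* The nodes of $t_z$ persist in $t^*_z$, with the same kinds and with $z$-pure cuts. Refine their kinds by the states that $\mathcal S$ has at their two cuts when it reads $w^*_z$. There are still at most $q$ kinds.

For $i=1,\dots,8$, apply lemma 7 to $t_z$ with the refined kinds. Let $D$ consist of the positions of the letters of $x$ in the $i$-th panel, and $D'$ of the 16 positions of $\#$, $\ddagger$ and $\dashv$. We obtain two nodes. Let $\sigma_{z,i}$ be the pump between these nodes *in $t^*_z$*. Its sides contain none of $\#,\ddagger,\dashv$, and its main side contains a letter of $x$ from the $i$-th panel.

For at most $4q$ of the remaining colours $z$, some $\sigma_{z,i}$ has a refined type that occurs for no other colour. As $2^m>8q$, we can fix a $z$ such that each $\sigma_{z,i}$ has a mate $\sigma_{z',i'}$ of the same refined type. We fix these mates. Call $\sigma_{z,i}$ *bad* if the words inserted by grafting it contain a broken hard symbol.

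**Claim 3.** Of the two pumps $\sigma_{z,i}$ that belong to the panels of one segment, at most one is bad.

*Proof of Claim 3.* The upper node of $\sigma_{z,i}$ is a node of $t_z$, so we can graft $\sigma_{z,i}$ into the original tree $t_z$. Each inserted word then lies in one half of one panel, and one of them lies in the left half of the $i$-th panel. There are no broken symbols elsewhere. If $\sigma_{z,i}$ is bad, proposition 3 shows that both inserted words lie in the $i$-th panel. If both pumps of a segment were bad, grafting both into $t_z$ would break hard symbols in two panels and leave three segments in $M$. This contradicts proposition 3.

For each of the four segments, choose a pump $\sigma_{z,i}$ that is not bad, and graft it at its upper node in $t^*_z$. The yield $w$ is an admissible word of $L$ without broken hard symbols.

Moreover, $w$ is spoilt. To see this, mark each symbol of $w$ as it was marked in the word from which it comes. Since the refined kinds agree, we have only inserted loops into the accepting run of $\mathcal S$ on $w^*_z$. By lemma 8 (ii) and (iii), all marked symbols are indeed broken in $w$.

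So $w\notin J$, and no segment of $w$ belongs to $M$ or $E$ or satisfies (C1). By (1), some segment satisfies (C2). Consider its panel whose left half received the main side of the chosen pump. As no hard symbol is broken, (C2) implies that all symbols from $\Delta$ in this half are preceded by the same colour. Since cells have even length, these symbols also have the same position modulo $2m+2$.

The old ones among them are preceded by a $z$-pure colour, by lemma 8 (ii). But the second copy of the main side of the mate also contains a symbol from $\Delta$. The colour before it either lies inside this copy, where it is as in $w^*_{z'}$, or lies within $m$ letters of the junction of the two copies. In both cases it is $z'$-pure. Hence $z=z'$, a contradiction. ∎

## 5 Minimization and learning

We pass to two letters by an injective code $\gamma:\Sigma^*\to\{0,1\}^*$ whose code words have equal length. Clearly $\mathrm{Var}(\gamma L)\le\mathrm{Var}(L)$ and $\mathrm{Size}(\gamma L)=O(\mathrm{Size}(L))$. The usual triple construction, applied to the decoding transducer, gives $\mathrm{Var}(L)=O(\mathrm{Var}(\gamma L))$. The constants depend only on $\Sigma$.

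Recall that $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. So its characteristic function is not the limit of a computable sequence of guesses [16].

**Theorem 2.** *There are a constant $k$ and an algorithm which, given $e$ and $k'\ge k$, constructs a DFA for a non-empty language $L\subseteq\{0,1\}^*$ such that*
$$\mathrm{Var}(L)\le k\ \text{ if }W_e\text{ is finite},\qquad \mathrm{Var}(L)>k'\ \text{ if }W_e\text{ is infinite}.$$
*In particular, for each $k'\ge k$ it is $\Sigma^0_2$-complete whether the language of a DFA has a context-free grammar with at most $k'$ nonterminals.*

*Proof.* Take $\Theta=\{\theta\}$ and $L=\gamma L(e,\theta^m)$. Lemma 6 (i) gives a bound $k$ that is independent of $e$ and $m$. By lemma 9, we can compute from $e$ and $k'$ an $m$ such that $\mathrm{Var}(L)>k'$ if $W_e$ is infinite. Proposition 2 gives the DFA. The problem is in $\Sigma^0_2$, since it asks for a grammar that agrees with the DFA on all words. ∎

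**Corollary 1.** *Let $f:\mathbb N\to\mathbb N$ be any function. There is no algorithm which, given an enumeration and a membership oracle for an arbitrary non-empty regular $L\subseteq\{0,1\}^*$, converges to a grammar for $L$ with at most $f(\mathrm{Var}(L))$ nonterminals. This remains true if the algorithm is also given a DFA for $L$, and if we only demand that all but finitely many of its hypotheses are such grammars.*

*Proof.* Put $k':=\max(k,f(1),\dots,f(k))$. Given $e$, construct the DFA of theorem 2, and use it to simulate the enumeration and the oracle. If $W_e$ is finite, almost all hypotheses have at most $k'$ nonterminals. Otherwise almost all have more. So the finiteness of $W_e$ would be decidable in the limit. ∎

Together with theorem 1, this shows that no function of $\mathrm{Var}(L)$ bounds the number of nonterminals needed in a closed grammar for a regular $L$.

To treat the size of grammars, we need very long palindromes whose complements have small grammars. The following lemma uses the method of [10, 15] and is proved in Appendix 2.

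**Lemma 10.** *For every computable $g$, there are an alphabet $\Theta$ and a computable sequence of palindromes $\rho_n\in\Theta^+$, $n\geq 1$, with $|\rho_n|\ge g(n)$ and $\mathrm{Size}(\Theta^*\setminus\{\rho_n\})=O(n^2)$.*

**Theorem 3.** *Let $f$ be computable. There is no algorithm which, given a DFA for a non-empty $L\subseteq\{0,1\}^*$, computes a number $s$ with*
$$\mathrm{Var}(L)\le s\le f(\mathrm{Size}(L)).$$
*In particular, no algorithm converts each DFA into an equivalent context-free grammar whose size is at most $f$ of the optimum.*

*Proof.* We may assume that $f$ is monotone. Apply lemma 10 to $g(n):=n+f(n^3)$. Given $e$, put $n:=e+1$ and $m:=|\rho_n|$. Suppose there is such an algorithm, and run it on a DFA for $L=\gamma L(e,\rho_n)$.

If $W_e=\emptyset$, then $\mathrm{Size}(L)=O(n^2)$ by lemma 6 (ii). So $s\le f(n^3)$ for all large $n$.

If $W_e$ is infinite, then $\mathrm{Var}(L)\ge 2^m/O(m^4)$ by lemma 9, since $m\ge n$. So $s>m\ge f(n^3)$ for all large $n$.

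Up to finitely many exceptions, we could thus separate the indices of the empty set from the indices of infinite sets. This would decide the halting problem. ∎

The theorem applies to every measure that lies between $\mathrm{Var}(L)$ and a computable function of $\mathrm{Size}(L)$. Examples are the least number of rules and the least number of nonterminals of a CNF-grammar. For the latter, proposition 1 takes us back to the lattice.

**Corollary 2.** *Given a DFA for $L$, one cannot compute an adequate $V\subseteq\mathcal B(L)$ whose cardinality is within a computable function of the least possible. It is undecidable whether a given $V\subseteq\mathcal B(L)$ is adequate.*

*Proof.* The first claim follows from theorem 3 and proposition 1. If adequacy were decidable, we could find a least adequate set by searching the finite lattice. ∎

## 6 Conclusion

We have shown that full knowledge of the distributional structure of a language does not suffice to find an economical grammar for it, even when there are only finitely many concepts. No computable pruning of the grammars inferred in [13, 17] brings their size within a computable function of the optimum. No other learner keeps the number of nonterminals within any function of the optimum. The difference between the two versions of the finite context property matters here. For regular languages, the least number of nonterminals is computable if nonterminals have to generate concepts. It cannot be approximated even in the limit if only their closures are considered.

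We have not tried to make the constant $k$ of theorem 2 small. Since $\mathrm{Var}(L)=1$ is decidable, the least number of nonterminals for which the problem is undecidable lies between 2 and $k$. It remains to be determined.

## Appendix 1

*Proof of lemma 1.* Take a deterministic linear bounded automaton that accepts exactly the words $1^e00u$ where $u$ is the binary code of a halting computation of the $e$-th machine. There is one such word for each element of $W_e$. We assume that the automaton starts on the left end marker in a non-accepting state, and that it stops when it accepts. A configuration is written as the tape, with both end markers, where one letter also carries the state.

In a concatenation of configurations, annotate each letter with its neighbours in its configuration. Moreover, flag the first letters of the first and the second configuration with 1 and 2, respectively. Let $\Delta$ be the set of annotated letters. Let $P$ be the regular set of correctly annotated and flagged concatenations of at least two configurations, of arbitrary lengths, where the first is initial and exactly the last is accepting. Let $(s,t)\in U$ if

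- $s$ does not have flag 1,
- $s$ has flag 2 in case $t$ has flag 1, and
- the letter underlying $s$ is the one that a step of the automaton produces in the place of $t$, as determined by the annotation of $t$.

If $x$ is an accepting computation and $y$ is $x$ without its last configuration, then $(x,y)$ is a solution.

Conversely, let $(x,y)$ be a solution. Since $x_1$ is not the first component of a pair in $U$, the word $y$ is a proper prefix of $x$. With $l:=|x|-|y|$, we have $(x_{l+j},x_j)\in U$ for all $j\le|y|$. The case $j=1$ shows that $l$ is the length of the first configuration. By induction, each further configuration of $x$ is the successor of the previous one. So $x$ is an accepting computation.

The first $e+2$ annotated letters of the computation on $1^e00u$ determine $e$ and do not depend on $u$. We take them as $\tau_e$. ∎

## Appendix 2

*Proof of lemma 10.* Take a deterministic Turing machine that halts on each input $1^n$, after at least $g(n)$ steps. Let $\omega_n\in\Theta_0^*$ be its history on $1^n$, written with separators and with every second configuration reversed. The words that are not halting histories of this machine form a context-free language [10], which does not depend on $n$. The words that do not begin with the initial configuration for $1^n$ and its separator have a grammar of size $O(n^2)$. The union of these two languages is $\Theta_0^*\setminus\{\omega_n\}$.

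Let $\Theta:=\Theta_0\cup\{\diamond\}$ with a new letter $\diamond$, and put $\rho_n:=\omega_n\diamond\tilde\omega_n$. Then $\Theta^*\setminus\{\rho_n\}$ is the union of $(\Theta_0^*\setminus\{\omega_n\})\diamond\Theta^*$ and the complement of the fixed deterministic context-free language $\{u\diamond\tilde u\mid u\in\Theta_0^*\}$. ∎
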